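# Learning Power-Law Markov Networks: A Short Proof by Percolation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Das, Netrapalli, Sanghavi and Vishwanath stated that a test conditioning on at most two nodes recovers the graph of a ferromagnetic Ising model on a random power-law graph. We give a short, self-contained analysis of this test, with the same threshold and sample size, under weaker conditions on degrees and edge potentials. Three rounds of independent percolation and one first-moment count replace local tree-likeness, self-avoiding walk trees and correlation decay. The original statement needs a correction, because it is false for some bounded node potentials. We prove it whenever its underlying bound for neighboring nodes is true, and we prove it for all node potentials once the test statistic is normalized.**

***Index Terms*—Markov network, power-law graph, Ising model, percolation**

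## I. Introduction

A Markov network records the conditional independences of a random vector in an undirected graph, and graphical model selection asks for this graph given independent samples. Most guarantees for the problem deteriorate with the maximum degree. They therefore say little about power-law graphs, where a few nodes can have polynomially many neighbors while the average degree stays bounded.

Das, Netrapalli, Sanghavi and Vishwanath [1] studied random power-law graphs on $p$ nodes. Their algorithm joins two nodes when their dependence survives conditioning on every set of at most two other nodes. Their main theorem [1, Theorem IV.4] asserts that this recovers a weakly coupled ferromagnetic Ising model from polylogarithmically many samples. This paper gives a simpler proof.

**Related Work:** The analysis outlined in [1] follows Anandkumar et al. [2], [3] and Wu, Srikant and Ni [4], and we know of no simpler one in the literature. It shows that all balls of a suitable logarithmic radius contain at most one cycle, and blocks the short paths with two nodes. Long paths are handled by a correlation decay theorem based on self-avoiding walk trees. Neighboring nodes and small marginal probabilities need further arguments. (The details in [1] are deferred to a longer manuscript, which we have not seen.) Later guarantees such as [5], [6] concern other algorithms and grow at least exponentially with the largest weighted degree, which here can be a power of $p$.

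We borrow several ideas, and prove what we need of each. Lemma II.1 is a normalized form of the two-replica representation of Chayes, Machta and Redner [7]. Goel [6] also used two replicas, to bound conditional covariances from below in a learning problem. Lemma III.1 is a crude form of McKay's switching bound [8]; see [9] for sharper versions. Exposure in several rounds, and the first-moment count of subgraphs with two cycles, are standard for random graphs [10]. We have not found in earlier work the use of three rounds to produce the conditioning set.

**Main Results:** The proof has three steps.

1. The conditional dependence of two variables is at most a connection probability in independent percolation.
2. If no two edges at $i$ nearly disconnect $i$ from $j$, then three rounds of percolation have a substantial chance of creating a theta graph, that is, two nodes joined by three internally disjoint paths.
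3. The percolated random graph is unlikely to contain any theta graph.

The only external estimate we need is Chernoff's bound. The converse theorem of [1] follows in a few more lines.

The main theorem of [1] cannot be proved exactly as printed. It allows arbitrary bounded node potentials, but if all of them equal 3, the algorithm can return the empty graph (Proposition IV.5). The faulty step is the bound for neighboring nodes, [1, Theorem IV.3]. Theorem IV.4 below proves the original conclusion, with the original constants, for every model satisfying that bound. This includes all models with zero node potentials. It also proves the conclusion with no condition on the node potentials, for a normalized version of the test.

## II. Preliminaries

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,p\}$. In *$q$-percolation*, each edge of $G$ is open independently with probability $q$. We write $\mathbb P_q$ for its law, and $i\leftrightarrow j$ if an open path joins $i$ to $j$.

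**Ising Model:** The vector $X\in\{-1,1\}^V$ has p.m.f.
$$f(x)\propto\exp\Big(\sum_{v\in V}h_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v\Big),$$
with node potentials $h_v\in\mathbb R$ and edge potentials $0<\theta_{\min}\le\theta_{uv}\le\theta_{\max}$. Set
$$q_0=1-e^{-4\theta_{\min}},\qquad q=1-e^{-4\theta_{\max}}\le4\tanh\theta_{\max}.$$

Fix distinct nodes $i,j$, a set $U\subseteq V\setminus\{i,j\}$ and values $x_U$. Put $P_{st}=f(X_i=s,X_j=t,x_U)$ and
$$a=f(X_i=+\mid X_j=+,x_U),\qquad b=f(X_i=+\mid X_j=-,x_U).$$
We measure dependence by
$$\lambda=1-\frac{P_{+-}P_{-+}}{P_{++}P_{--}}=1-\frac ba\cdot\frac{1-a}{1-b}=\frac{a-b}{a(1-b)}.\tag{1}$$

**Lemma II.1.** *For any graph and any node potentials,*
$$0\le\lambda\le\mathbb P_q(i\leftrightarrow j\text{ in }G-U).$$
*If $ij\in E$, then also $\lambda\ge q_0$.*

*Proof.* For $t=\pm$, expand $P_{+,t}P_{-,-t}$ as a sum of products $f(y)f(z)$. A pair $(y,z)$ in this sum is determined by the set $W$ where $y$ and $z$ differ, the signs $\sigma=y_W=-z_W$, and the common values outside $W$. Here $\{i,j\}\subseteq W\subseteq V\setminus U$.

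In $f(y)f(z)$, the terms from nodes of $W$ and from edges leaving $W$ cancel. An edge $uv$ inside $W$ contributes $e^{2\theta_{uv}}$, multiplied by $e^{-4\theta_{uv}}$ if $\sigma_u\ne\sigma_v$.

Let $\mathbb Q$ open each edge $uv$ independently with probability $1-e^{-4\theta_{uv}}\in[q_0,q]$. Let $A_\sigma$ be the event that every edge inside $W$ with $\sigma_u\ne\sigma_v$ is closed. Summing over the values outside $W$ gives
$$P_{+,t}P_{-,-t}=\sum_Wc_W\sum_{\sigma:\ \sigma_i=+,\ \sigma_j=t}\mathbb Q(A_\sigma),\tag{2}$$
where $c_W>0$ does not depend on $t$.

Let $B_W$ be the event that $i\leftrightarrow j$ inside $W$. For a fixed set of open edges, $A_\sigma$ holds exactly when $\sigma$ is constant on each open cluster of $G[W]$. If $B_W$ fails, flipping the cluster of $j$ pairs off the $\sigma$ counted for $t=+$ with those counted for $t=-$. If $B_W$ holds, none is counted for $t=-$. Hence
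$$P_{++}P_{--}-P_{+-}P_{-+}=\sum_Wc_W\sum_{\sigma:\ \sigma_i=\sigma_j=+}\mathbb Q(A_\sigma\cap B_W).$$

Dividing by (2) with $t=+$ shows that $\lambda$ is a weighted average of the numbers $\mathbb Q(B_W\mid A_\sigma)$ with $\sigma_i=\sigma_j$. Conditioning on $A_\sigma$ closes some edges and leaves the law of the others unchanged, which gives the upper bound. The edge $ij$, if present, is among the unchanged edges, which gives the lower bound. ∎

### A. Learning Algorithm and Error Criterion

A graph $G$ is drawn uniformly from an ensemble, and a model on $G$ is chosen in any manner. A learning algorithm $\phi$ maps $n$ i.i.d. samples from the model to a graph $\hat G$. Its error probability is $P_e^{(n)}(\phi)=P(\hat G\ne G)$.

The sample bound in [1] involves a quantity $f_{\min}$ that is not defined there. We read it as a minimum marginal probability, and take
$$f_{\min}=\min_{u\ne v}\ \min_{x_u,x_v}f(x_u,x_v).$$
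Minimizing over three or more nodes would only increase the sample bound, so our results cover those readings too.

## III. Configuration Model

Let $\mathbf d=(d_1,\dots,d_p)$ be the degree sequence of a simple graph, with $1\le d_{\min}\le d_v\le d_{\max}=o(p^{1/3})$. From now on $p$ is sufficiently large. Put
$$2m=\sum_vd_v,\qquad S=\sum_vd_v^2,\qquad D=\frac S{2m},$$
so that $S\ge2m\ge p$. Conditioned on being simple, the configuration model is uniform on the set $\mathcal G_s(\mathbf d)$ of simple graphs with these degrees. We work directly with a uniform $G\in\mathcal G_s(\mathbf d)$.

**Lemma III.1.** *Let $H$ be a simple graph on $V$ with $k$ edges, and suppose $M=2m-2k-4d_{\max}^2>0$. Then*
$$P(H\subseteq G)\le\prod_{uv\in H}\frac{d_ud_v}{M}.$$

*Proof.* Let $H'\subset H$ and $uv\in H\setminus H'$. In a graph of $\mathcal G_s(\mathbf d)$ containing $H'+uv$, choose an oriented edge $(x,y)$ outside $H'$ such that $x$ is neither $u$ nor adjacent to $u$, and $y$ is neither $v$ nor adjacent to $v$. There are at least $2m-2k-2d_{\max}(d_{\max}+1)\ge M$ choices.

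Replacing $uv,xy$ by $ux,vy$ gives a graph of $\mathcal G_s(\mathbf d)$ containing $H'$. Each such graph arises at most $d_ud_v$ times, since $x$ and $y$ are neighbors of $u$ and $v$ in it. Thus $M\,P(H'+uv\subseteq G)\le d_ud_v\,P(H'\subseteq G)$. Now add the edges of $H$ one at a time. ∎

### A. Generating Power-Law Graphs

Fix $\alpha>1$. The ensemble $\mathcal G_{s,\alpha}$ of [1] is the case where $d_{\min}=o(d_{\max})$ and the number of nodes of degree $k\in[d_{\min},d_{\max}]$ is proportional to $k^{-\alpha}$. The results of [1] use the parameters
$$\bar d=\begin{cases}\frac{\alpha-1}{2-\alpha}d_{\max}^{2-\alpha}d_{\min}^{\alpha-1},&1<\alpha<2,\\[2pt] \frac{\alpha-1}{\alpha-2}d_{\min},&\alpha>2,\end{cases}\qquad
\tilde d=\begin{cases}\frac{\alpha-2}{3-\alpha}d_{\max}^{3-\alpha}d_{\min}^{\alpha-2},&2<\alpha<3,\\[2pt] \frac{\alpha-2}{\alpha-3}d_{\min},&\alpha>3.\end{cases}$$
We use the power law only to translate these parameters.

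**Lemma III.2.** *If $\alpha>2$ and $\alpha\ne3$, then $D\le3\tilde d$. If $\alpha\ne2$ and $d_{\min}\ge3(\alpha-1)$, then $2m\ge(\frac34-o(1))p\bar d$.*

*Proof.* Let $\Sigma_s$ and $I_s$ be the sum and the integral of $k^{s-\alpha}$ over $[d_{\min},d_{\max}]$. For $s<\alpha$ we have $I_s\le\Sigma_s\le d_{\min}^{s-\alpha}+I_s$. Integration gives $I_1/I_0\sim\bar d$ and $I_2/I_1\sim\tilde d$.

In the first case, $\Sigma_1\ge d_{\min}^{1-\alpha}$ and $d_{\min}\le\tilde d$, so $D=\Sigma_2/\Sigma_1\le d_{\min}+I_2/I_1\le3\tilde d$. In the second, $I_0\sim d_{\min}^{1-\alpha}/(\alpha-1)\ge3d_{\min}^{-\alpha}$, so $2m/p=\Sigma_1/\Sigma_0\ge(\frac34-o(1))I_1/I_0$. ∎

The next lemma is the central step. Put $\varepsilon=p^{-1/12}$. Call $G$ *good* if for all distinct $i,j$ there is a set $F$ of at most two edges at $i$ such that
$$\mathbb P_q(i\leftrightarrow j\text{ in }G-F)\le\varepsilon.$$

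**Lemma III.3.** *If $q\le1/(12D)$, then a uniform $G\in\mathcal G_s(\mathbf d)$ is good with probability at least $1-p^{-1/12}$.*

*Proof.* Let $\tau(G)$ be the probability that $3q$-percolation on $G$ contains an open theta graph.

*Three rounds.* Suppose $G$ is not good, as witnessed by $i,j$. Run three independent $q$-percolations in turn. In each round, look for an open path from $i$ to $j$ that avoids the first edges of the paths chosen earlier. At most two edges at $i$ are forbidden, so each round succeeds with conditional probability greater than $\varepsilon$.

Suppose all three rounds succeed. The first edges lead from $i$ to three distinct nodes, and the remainders of the paths connect these nodes to $j$ without visiting $i$. So the three nodes lie in a tree of used edges that avoids $i$. In a tree, any three nodes are joined to some node $w$ by paths, possibly of length zero, that meet only at $w$. Extending these paths to $i$ gives a theta graph. The union of the rounds is a percolation with parameter at most $3q$. Hence $\tau(G)>\varepsilon^3=p^{-1/4}$.

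*First moment.* Let $L=\lfloor m/12\rfloor$. For a graph $H$ with at most $3L$ edges, Lemma III.1 applies with $M\ge m$. The probability that $H$ is present in $G$ and open is therefore at most its *weight* $\prod_{uv\in H}3qd_ud_v/m$. Summing over interior nodes, all possible paths of length $\ell$ from $u$ to $v$ have total weight at most
$$d_ud_v\,S^{\ell-1}\Big(\frac{3q}m\Big)^\ell=\frac{d_ud_v}S(6qD)^\ell\le\frac{d_ud_v}S\,2^{-\ell}.$$
A theta graph either consists of three paths of length at most $L$ or contains a path of length $L$. Using $\sum_vd_v^3\le d_{\max}S$ and $(\sum_vd_v)^2\le pS$, we get
$$\mathbb E\,\tau(G)\le\sum_{u,v}\Big(\frac{d_ud_v}S\Big)^3+2^{-L}\sum_{u,v}\frac{d_ud_v}S\le\frac{d_{\max}^2}S+2^{-L}p\le p^{-1/3}.$$
Markov's inequality gives $P(\tau(G)>p^{-1/4})\le p^{-1/12}$. ∎

## IV. Learning Algorithm: Analysis and Design

### A. Lower Bounds on Sample Complexity (Converse)

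Lemma III.1 and the usual counting argument (cf. [2]) give the converse theorem of [1], which is not needed later. As in [1], the minimum degree is assumed to exceed a constant.

**Theorem IV.1.** *Let $\alpha\ne2$ and $d_{\min}\ge3(\alpha-1)$. Consider any family of Markov networks over a finite alphabet $\mathcal A$, with $G$ uniform in $\mathcal G_{s,\alpha}$. If*
$$n<\frac{\bar d}{10\log_2|\mathcal A|}\log_2\Big(\frac{\alpha-1}{|\alpha-2|}\,p\Big),$$
*then $P_e^{(n)}(\phi)\to1$ for every learning algorithm $\phi$.*

*Proof.* Let $H$ consist of $\lceil0.9m\rceil$ edges of some graph in the ensemble. In Lemma III.1 we have $M\ge m/10$, so each factor is at most $p^{-1/3}$. By Lemma III.2,
$$|\mathcal G_{s,\alpha}|^{-1}\le P(H\subseteq G)\le p^{-0.3m}\le p^{-0.11p\bar d}.$$
The algorithm has at most $|\mathcal A|^{np}\le p^{(0.1+o(1))p\bar d}$ possible outputs. The probability that $G$ is one of them tends to zero. ∎

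### B. Learning Algorithm for Ising Model (Achievability)

With $a,b,\lambda$ as in (1), and $U$ ranging over subsets of $V\setminus\{i,j\}$, define
$$\rho(i,j)=\min_{|U|\le2}\max_{x_U}|a-b|,\qquad\Lambda(i,j)=\min_{|U|\le2}\max_{x_U}\lambda.$$
Let $\hat\rho,\hat\Lambda$ be the same quantities for the empirical p.m.f. $\hat f$, with any convention for zero denominators. The algorithm of [1] is as follows.

> **Algorithm 1** ($\phi^*$). Set $\zeta=q_0/32$. For every ordered pair of distinct nodes $i,j$, put the edge $ij$ in $\hat G$ if $\hat\rho(i,j)>\zeta$.

We write $\phi^\circ$ for the same algorithm with $\hat\Lambda$ in place of $\hat\rho$.

The main theorem of [1] takes $\alpha>2$, $d_{\min}=\Theta(1)$, and one of the following:

- (A1) $2<\alpha<3$ and $d_{\max}=o\big((\log p)^{1/(6-2\alpha)}\big)$;
- (A2) $\alpha>3$ and $d_{\max}=o\big(p^{\min(1/8,1/\alpha)}\big)$.

It also requires $\tanh\theta_{\max}<(80\tilde d)^{-2}$ and $\theta_{\min}=\Omega((\log p)^{-r})$ for a constant $r>0$. For the rest of this section we allow any degree sequence as in Section III, and assume only
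$$\tanh\theta_{\max}\le\frac1{1000D},\qquad\theta_{\min}\ge p^{-1/13}.\tag{B}$$
The hypotheses of [1] imply (B), because $1000D\le3000\tilde d\le(80\tilde d)^2$ by Lemma III.2. Under (B) we have $q\le1/(250D)$ and $\varepsilon=o(\zeta)$.

**Non-neighboring Nodes:** The definition of a good graph supplies the conditioning set.

**Theorem IV.2.** *If $G$ is good and $ij\notin E$, then $\rho(i,j)\le\Lambda(i,j)\le\varepsilon$.*

*Proof.* By (1) and Lemma II.1, we always have $0\le a-b\le\lambda$. Take $F$ from the definition of a good graph, and let $U$ consist of the endpoints of its edges other than $i$. Then $|U|\le2$, $j\notin U$, and $G-U\subseteq G-F$. Lemma II.1 gives $\lambda\le\varepsilon$ for every $x_U$. ∎

**Neighboring Nodes:** We first show that conditioning on one more variable changes little. Let $G$ be good, and let $i,j,U,x_U$ be arbitrary. An open path from $i$ to $j$ either uses an edge of $F$ or avoids $F$, so Lemma II.1 gives
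$$0\le\lambda\le2q+\varepsilon\le0.01.\tag{3}$$
The ratios $b/a$ and $(1-a)/(1-b)$ are at most 1 and have product $1-\lambda$. Hence both lie in $[0.99,1]$. Since $f(x_i\mid x_U)$ is an average of the two numbers $f(x_i\mid X_j=\pm,x_U)$,
$$0.99\le\frac{f(x_i\mid x_j,x_U)}{f(x_i\mid x_U)}\le\frac1{0.99}.\tag{4}$$

**Theorem IV.3.** *If $G$ is good and $ij\in E$, then $\Lambda(i,j)\ge32\zeta$ and $\rho(i,j)\ge7.5\,\zeta\operatorname{Var}(X_i)$.*

*Proof.* Lemma II.1 gives $\lambda\ge q_0=32\zeta$. For $|U|\le2$, apply (4) at most three times to each of $a$ and $1-b$. This gives
$$a-b=\lambda\,a(1-b)\ge32\zeta\,(0.99)^6f(X_i=+)f(X_i=-)\ge7.5\,\zeta\operatorname{Var}(X_i),$$
because $\operatorname{Var}(X_i)=4f(X_i=+)f(X_i=-)$. ∎

**Performance Analysis:** It remains to control the sampling error.

**Theorem IV.4.** *Assume (B). A uniform $G\in\mathcal G_s(\mathbf d)$ is good with probability at least $1-p^{-1/12}$. Consider any Ising model on a good graph with edge potentials in $[\theta_{\min},\theta_{\max}]$, and suppose*
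$$n>\frac{2^{18}}{(1-e^{-4\theta_{\min}})^2f_{\min}^2}\log_2\Big(\frac p3\Big).\tag{5}$$
*Then the following hold with probability at least $1-p^{-1/2}$.*

*(a) $\phi^*$ outputs no false edge, and outputs every edge with $\rho(i,j)\ge\frac54\zeta$. In particular, it returns $G$ if every edge has an endpoint $i$ with $\operatorname{Var}(X_i)\ge\frac16$.*

*(b) $\phi^\circ$ returns $G$, whatever the node potentials.*

*Both algorithms use $O(p^4)$ operations on the empirical marginals.*

*Proof.* The first assertion is Lemma III.3. Fix a good graph. For distinct nodes $s,t,u,v$, the chain rule and four applications of (4) give
$$f(x_s,x_t,x_u,x_v)\ge(0.99)^4f(x_s,x_t)f(x_u,x_v)\ge0.96f_{\min}^2.$$
The same lower bound follows for marginals on fewer nodes.

Chernoff's bound [10, Corollary 2.3] states that a binomial variable $Z$ with mean $\mu$ satisfies $P(|Z-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$ for $0<\delta\le1$. Take $\delta=\zeta/5=q_0/160$ and $Z=n\hat f(x_T)$, where $1\le|T|\le4$. By (5),
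$$\frac{\delta^2\mu}3\ge\frac{0.96\cdot2^{18}}{3\cdot160^2}\log_2\frac p3\ge4.7\ln\frac p3.$$
There are at most $(2p)^4$ pairs $(T,x_T)$. So, except with probability $32p^4(p/3)^{-4.7}\le p^{-1/2}$, every ratio $\hat f(x_T)/f(x_T)$ lies in $[1-\delta,1+\delta]$. Assume this event.

If $P_{++}$ and $P_{-+}$ are multiplied by $r,r'\in[1-\delta,1+\delta]$, then $a=P_{++}/(P_{++}+P_{-+})$ changes by
$$\frac{a(1-a)|r-r'|}{ar+(1-a)r'}\le\frac\delta{2(1-\delta)}.$$
The same bound holds for $b$. The cross ratio $1-\lambda\in(0,1]$ changes by at most $\big(\frac{1+\delta}{1-\delta}\big)^2-1=\frac{4\delta}{(1-\delta)^2}$. Hence, for all pairs of nodes,
$$|\hat\rho-\rho|<\zeta/4,\qquad|\hat\Lambda-\Lambda|<0.9\,\zeta.\tag{6}$$
Since $\varepsilon=o(\zeta)$ and $7.5/6=5/4$, parts (a) and (b) follow from (6) and Theorems IV.2 and IV.3.

Finally, there are $O(p^4)$ tuples $(i,j,U,x_U)$, and each needs a constant number of operations. (Tabulating the marginals directly costs a further factor of $n$, which the bound in [1] also omits.) ∎

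**Consequences of Theorem IV.4:** The argument in [1] rests on the claim that $\rho(i,j)\ge q_0/16=2\zeta$ on every edge [1, Theorem IV.3]. Part (a) needs only $\frac54\zeta$. It therefore gives $P_e^{(n)}(\phi^*)\le2p^{-1/12}$ in every case where that claim is true.

With zero node potentials, all variances equal 1. More generally, if all variances are at least $\frac16$, then $f(x_v)\ge\frac1{24}$ for all $v$ and $x_v$, and (4) gives $f_{\min}\ge\frac1{600}$. In that case $O(\theta_{\min}^{-2}\log p)$ samples suffice. Taking $\theta_{\min}=\Theta(\tilde d^{-2})$ gives the rates of [1], namely $O(\log^3p)$ under (A1) and $O(\log p)$ under (A2). Condition (B) also permits $\theta_{\min}=\Theta(1/\tilde d)$, for which the first rate becomes $O(\log^2p)$.

Part (a) does need some condition beyond boundedness of the node potentials.

**Proposition IV.5.** *Assume (B) with $\theta_{\min}=\theta_{\max}$, and let $h_v=3$ for every $v$. If $G$ is good and $n$ satisfies (5), then $\phi^*$ returns the empty graph with probability at least $1-p^{-1/2}$.*

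*Proof.* For any node potentials and any $j\ne i$, Lemma II.1 with $U=\emptyset$ gives
$$\partial\,\mathbb EX_i/\partial h_j=\operatorname{Cov}(X_i,X_j)=4(P_{++}P_{--}-P_{+-}P_{-+})\ge0.$$
If all node potentials other than $h_i$ are lowered to zero, spin-flip symmetry gives $\mathbb EX_i=\tanh3$. So in the given model $f(X_i=-)\le1/(1+e^6)<1/400$. Taking $U=\emptyset$ and using (3), (4) and $q=q_0$,
$$\rho(i,j)\le\lambda(1-b)\le\frac{3q_0}{0.99\cdot400}<\frac\zeta4.$$
By (6), with the stated probability every pair has $\hat\rho(i,j)<\zeta/2$. ∎

Under (A1) or (A2), the choice $\tanh\theta_{\min}=\tanh\theta_{\max}=\frac12(80\tilde d)^{-2}$ meets all the hypotheses of [1]. The failure persists for arbitrarily large $n$, so no other reading of $f_{\min}$ removes it.

**Comparison with Previous Results:** The proofs in [1]–[4] must choose a radius small enough for balls to be nearly trees, yet large enough for correlation decay to overcome their growth. Lemma III.3 has no such trade-off. It sums over path lengths in one geometric series, and the single number $\tau(G)$ controls all pairs of nodes.

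Lemma II.1 alone handles the Ising model, giving the bounds for non-neighbors, neighbors and small marginals. Lemma III.1 removes the need for the asymptotic probability that the configuration model is simple, and with it the restrictions (A1) and (A2). We do lose a constant factor in the admissible edge potentials relative to the Erdős–Rényi analyses in [2], [4], which reach the uniqueness threshold.

## V. Conclusion

Conditioning on two nodes suffices because subcritical percolation on the random graph rarely contains a theta graph. This gives an elementary proof of the recovery guarantee of [1], corrected for node potentials. The proof applies to every degree sequence with $1\le d_v\le d_{\max}=o(p^{1/3})$ and edge potentials satisfying (B). We have not tried to optimize the constants in (B), and the gap between the upper and lower sample bounds for $2<\alpha<3$ remains.
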